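# MARTINGALE CONDITIONS FOR OPTIMAL SAVING: A PROOF BY FIXED SAVING RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foldes (1978) characterised optimal saving in a concave one-good model with discrete time, an infinite horizon, arbitrary risks and a finite supremum of welfare. Finite welfare, martingale shadow prices and a transversality condition are together sufficient for optimality. They are also necessary if welfare stays finite under a small proportional cut in optimal consumption and two boundary assumptions hold. We give a shorter proof under the same hypotheses. Necessity comes from one variation: saving is changed at a single date, and all later saving rates are held fixed.

## I. INTRODUCTION

This paper gives a short, self-contained proof of the main result of Foldes (1978), his Theorem 2. The tools are concavity, the chain rule and monotone convergence.

In the model a single good is consumed or invested. Production and utility are concave and random, with no restriction on dependence over time, and welfare has a finite supremum. The theorem says that a plan is optimal if (a) its welfare is finite, (b) its shadow prices form a martingale, and (c) the expected shadow value of its capital tends to zero. The converse holds under a summability assumption and two assumptions on utility and production at zero.

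The difficulty lies in the converse. The textbook argument lowers saving today and restores the capital stock out of tomorrow's consumption. With general risks this may be infeasible however small the change, because the lost output may exceed tomorrow's consumption in some states.

We therefore make no attempt to restore the stock. After changing saving at date $t$, the planner goes on saving the same *fraction* of income as before, in every state and at every date. This is feasible for a change of either sign. The marginal value of saving is then a series of non-negative terms, and it equals the return on capital times a weighted average of tomorrow's marginal values of consuming and of saving. At an optimum these two values agree, so the weights drop out and leave (b). The estimate which justifies the differentiation also gives (c).

The earlier work closest to this argument is as follows. Foldes computes the derivative of welfare in every feasible direction and sums it by parts. He then chooses variations to prove, in turn, positivity of consumption, positivity of capital, a supermartingale inequality, equality, and transversality. The necessity proof below needs no general derivative formula and no summation by parts. Nor does it need a preliminary proof of positivity, which is read off at the end. It does borrow Foldes's device of bounding difference quotients by a proportional cut in consumption (his (19)). The sufficiency proof is the usual concavity argument, as in Levhari and Srinivasan (1969) and at the end of Foldes's Section IV, with a check that the expectations exist.

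Kamihigashi (2002, 2003, 2005) obtains transversality conditions by shrinking the tail of an optimal path, and our bound for (c) rests on the same idea. The subject of those papers is transversality, whereas here the martingale equality must be proved as well. Kamihigashi (2007) establishes the Euler equation for i.i.d. shocks. In deterministic control, an explicit series for the adjoint variable is given by Aseev, Krastanov and Veliov (2017). Domínguez Corella and Hernández-Lerma (2019) derive it from a one-date variation, assuming that the controls are interior and that the series converges locally uniformly; their Example 13 takes the fraction consumed as the control. What is added here is that, with saving rates as controls, concavity lets this method work under Foldes's hypotheses, with arbitrary risks and neither of those assumptions.

Section II sets out the model, Section III carries out the variation, and Section IV proves the theorem. Foldes's variants with a random horizon are not discussed.

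## II. THE MODEL

Let $(\Omega,\mathcal A,P)$ be a probability space with a filtration $(\mathcal A_t;\ t=0,1,\dots)$, where $\mathcal A_0$ is generated by the null sets. Write $E^t$ for conditional expectation given $\mathcal A_t$. Relations between random variables hold almost surely. Non-negative variables and their expectations may be infinite, and $0\cdot\infty=0$.

In each state, the production function $F_t:[0,\infty)\to[0,\infty)$, $t\ge1$, is continuous and concave, with derivative $F_t'>0$. The utility function $U_t:[0,\infty)\to[-\infty,\infty)$, $t\ge0$, is continuous, concave and finite on $(0,\infty)$, with derivative $U_t'\ge0$. Derivatives at zero are one-sided and may be infinite, with $U_t'(0)=\infty$ if $U_t(0)=-\infty$. For each fixed argument, $F_t$ and $U_t$ are $\mathcal A_t$-measurable. By continuity, they and their derivatives remain so when the argument is an $\mathcal A_t$-measurable variable.

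A *plan* $k$ consists of non-negative adapted processes of capital $k_t$ and consumption $c_t$ which exhaust income $x_t$:

$$k_t+c_t=x_t,\qquad x_0=W>0,\qquad x_{t+1}=F_{t+1}(k_t). \tag{1}$$

Its welfare is

$$\phi(k)=E\sum_{t\ge0}U_t(c_t). \tag{2}$$

It is assumed that $E\sum_t U_t(c_t)^+<\infty$ for every plan and that $\sup\phi$ is finite. Thus $\phi(k)>-\infty$ implies $E\sum_t|U_t(c_t)|<\infty$. A plan is *optimal* if it attains the supremum.

For the plan under examination, define marginal utility, marginal product, compound interest and the *shadow price* by

$$u_t=U_t'(c_t),\qquad f_t=F_t'(k_{t-1}),\qquad r_t=f_1\cdots f_t,\qquad y_t=r_tu_t, \tag{3}$$

with $r_0=1$. The process $y$ is a martingale if and only if, for every $t$,

$$u_t=E^t(f_{t+1}u_{t+1})<\infty. \tag{4}$$

Indeed, multiplying (4) by $r_t$ gives $y_t=E^ty_{t+1}$, and so $Ey_t=u_0<\infty$. Conversely, divide the martingale equality by $r_t>0$ where $r_t$ is finite. Where $r_t=\infty$, finiteness of $y$ forces $u_t=u_{t+1}=0$, and (4) holds there too.

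## III. VARIATIONS AT FIXED SAVING RATES

In this section $k$ is optimal, and we use only the first of Foldes's three further assumptions.

**ASSUMPTION (i).** If $k$ is optimal, then $E\sum_t U_t((1-a)c_t)>-\infty$ for some $a\in(0,1)$.

It follows that

$$D_n=\frac{U_n(c_n)-U_n((1-a)c_n)}{a}\ \ge 0\qquad\text{satisfies}\qquad E\sum_nD_n<\infty. \tag{5}$$

Let $s_t=k_t/x_t$ be the saving rate of the optimal plan, with $s_t=0$ where $x_t=0$. Fix $t$. Suppose that an amount $z\ge0$ is saved at $t$, and that the rates $s_{t+1},s_{t+2},\dots$ are used afterwards. Starting from $z_t=z$, capital and consumption at $n>t$ are

$$z_n=s_nF_n(z_{n-1}),\qquad g_n(z)=(1-s_n)F_n(z_{n-1}). \tag{6}$$

Each $g_n$ is non-negative, non-decreasing and concave, being a composite of such functions, and $g_n(k_t)=c_n$. By the chain rule,¹ the sum over $n>t$ of the derivatives of $U_n(g_n(z))$ at $z=k_t$ is

$$M_t=\sum_{n>t}\Big(\prod_{t<j<n}f_js_j\Big)f_n(1-s_n)u_n\ \in[0,\infty]. \tag{7}$$

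This is the marginal value of saving at $t$, state by state. Separating the first term gives

$$M_t=f_{t+1}\big[(1-s_{t+1})u_{t+1}+s_{t+1}M_{t+1}\big]. \tag{8}$$

Now let $h$ be $\mathcal A_t$-measurable with $-k_t\le h\le c_t$, and let $0\le\varepsilon\le1$. Follow the optimal plan before $t$, save $k_t+\varepsilon h$ at $t$, and continue by (6). This is a plan, with consumption

$$c_t^\varepsilon=c_t-\varepsilon h,\qquad c_n^\varepsilon=g_n(k_t+\varepsilon h)\quad(n>t).$$

Each $c_n^\varepsilon$ is non-negative and concave in $\varepsilon\in[0,1]$, so $c_n^a\ge(1-a)c_n$. Also $U_n(c_n^\varepsilon)$ is concave in $\varepsilon$. Hence, as $\varepsilon$ decreases from $a$ to $0$, the quotients

$$\frac{U_n(c_n^\varepsilon)-U_n(c_n)}{\varepsilon},\qquad n\ge t, \tag{9}$$

start at or above $-D_n$ and do not decrease. The limit for $n=t$ is $-hu_t$, and the limits for $n>t$ sum to $hM_t$. In particular,

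$$-hu_t\ge-D_t,\qquad hM_t\ge-\sum_{n>t}D_n. \tag{10}$$

By optimality, the expected sum of the quotients (9) is at most zero. Monotone convergence, justified by (5), gives

$$E(-hu_t)+E(hM_t)\le0. \tag{11}$$

Neither term is $-\infty$, by (10), so both are finite. Take $h=c_t1_A$ and then $h=-k_t1_A$ in (11), with $A\in\mathcal A_t$ arbitrary, and take $h=-k_t$ in (10). We have proved

**Theorem 1.** *If $k$ is optimal and Assumption (i) holds, then for every $t$*

$$c_tE^tM_t\le c_tu_t,\qquad\quad k_tu_t\le k_tE^tM_t\le E^t\sum_{n>t}D_n. \tag{12}$$

---

¹ The rule remains valid at corners, with $0\cdot\infty=0$. If one of $s_{t+1},\dots,s_{n-1},1-s_n$ vanishes, then $g_n$ is constant. Suppose that none does. If $k_t>0$, every function in the chain is evaluated at a positive point, and the ordinary rule applies. If $k_t=0$, only right derivatives occur. Then either $u_n=0$ and $U_n$ is constant to the right of $c_n$, or the difference quotient is a product of quotients whose limits all lie in $(0,\infty]$.

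## IV. MARTINGALE CONDITIONS

The remaining two assumptions concern behaviour at zero.

**ASSUMPTION (ii).** $U_t'(0)=\infty$ for all states and dates.

**ASSUMPTION (iii).** For every $t$ and every $A\in\mathcal A_t$ with $PA>0$, at least one of the following holds:²

(α) $F_{t+1}(0)=0$ on a subset of $A$ of positive probability;

(β) almost surely on $A$, $F_{t+1}'(0)=\infty$ and $U_{t+1}'(C)>0$ for all finite $C$.

**Theorem 2** (Foldes). *In the model of Section II, a plan $k$ is optimal if*

*(a) $\phi(k)>-\infty$;*

*(b) its shadow price process $y$ is a martingale;*

*(c) $E(k_Tu_T)\to0$ as $T\to\infty$.*

*Under Assumptions (i), (ii) and (iii), every optimal plan has these three properties.*

**Proof of sufficiency.** Let $(\hat k,\hat c)$ be any plan with finite welfare. Put $\delta_t=\hat k_t-k_t$ and $G_t=U_t(\hat c_t)-U_t(c_t)$, so that $E\sum_t|G_t|<\infty$. By (4), all $u_t$ and $f_{t+1}u_{t+1}$ are finite. Concavity of utility and production gives

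$$G_0+u_0\delta_0\le0,\qquad G_{t+1}+u_{t+1}\delta_{t+1}\le f_{t+1}u_{t+1}\delta_t. \tag{13}$$

We claim that $E(u_T\delta_T)$ exists in $[-\infty,\infty)$ and that

$$\sum_{t\le T}EG_t+E(u_T\delta_T)\le0. \tag{14}$$

For $T=0$ this follows from (13). Suppose it holds for $T$. Multiplying (4) by $\delta_T^+$ and by $\delta_T^-$ shows that $f_{T+1}u_{T+1}\delta_T$ has the same expectation as $u_T\delta_T$. Then (13) gives the claim for $T+1$.

Since $\delta_T\ge-k_T$, (14) implies $\sum_{t\le T}EG_t\le E(k_Tu_T)$. Letting $T\to\infty$ and using (c), we get $\phi(\hat k)\le\phi(k)$.

**Proof of necessity.** Let $k$ be optimal. Condition (a) holds because the supremum is finite.

[1] Condition (c) is immediate from (12) and (5):

$$0\le E(k_tu_t)\le E\sum_{n>t}D_n\longrightarrow0. \tag{15}$$

[2] We have $E^tM_t\le u_t$, by (12) where $c_t>0$ and by (ii) where $c_t=0$. By (12) again, equality holds where $k_t>0$. Since $s_t=0$ elsewhere, $s_tE^tM_t=s_tu_t$ at every date. Conditioning (8) on $\mathcal A_{t+1}$ therefore gives $E^{t+1}M_t=f_{t+1}u_{t+1}$. Hence $E^tM_t=E^t(f_{t+1}u_{t+1})$, and

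$$E^t(f_{t+1}u_{t+1})\le u_t,\qquad\text{with equality where }k_t>0. \tag{16}$$

[3] The number $u_0$ is finite: either $c_0>0$, or $k_0=W$ and the bound in (15) applies. Since $f_{t+1}>0$, induction in (16) shows that all $f_{t+1}u_{t+1}$ and all $u_{t+1}$ are finite.

Suppose that $A=\{k_t=0\}$ had positive probability. In case (α) we would have $c_{t+1}=0$, and so $u_{t+1}=\infty$, on a non-null part of $A$. In case (β) we would have $f_{t+1}=\infty$ and $u_{t+1}>0$ on $A$. Both contradict the finiteness of $f_{t+1}u_{t+1}$. So $k_t>0$, and (16) becomes (4), which is (b). ∎

**Extension.** The same proof covers optima at which capital may vanish. *Under Assumptions (i) and (ii) alone, a plan is optimal if and only if it satisfies (a), (c), $u_0<\infty$, and (16) for every $t$.* For necessity, (iii) was used only in the last paragraph above. For sufficiency, the induction in [3] gives the required finiteness. Moreover $\delta_T<0$ only where $k_T>0$, so (16) gives $E(f_{T+1}u_{T+1}\delta_T)\le E(u_T\delta_T)$, which is all that the proof of (14) needs.

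---

² The December 1977 text of Foldes's paper prints the date $t$ in (β). His proof, in step [2], applies (β) at the following date, and we state it as it is used there. The printed index must be a slip. Take $W=1$, $U_t(C)=2^{-t}\log C$, $F_2(K)=2+K$, and $F_t(K)=\sqrt K$ for $t\ne2$. The assumptions as printed hold. From date 2 onward the optimum consumes three quarters of income, so $f_2u_2\le 1/6<1/2\le u_1$ and (b) fails.
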